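# Support Vector Machines and the Best Decision Tree in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard support vector machine (SVM) estimates the Bayes rule itself, while least squares and logistic regression estimate a function of the class probability. Tensor product spaces give nearly dimension-free rates for smooth targets, but the target of the SVM is discontinuous. We consider class probabilities that stay away from 0, 1/2 and 1 and are otherwise arbitrary. We show that the SVM with a tensor product spline kernel of order $m$ learns every decision tree at the rate $n^{-2m/(2m+1)}$, up to logarithms, in every dimension $d$. With a smoother kernel, fixed in advance, its excess error is at most three times that of any tree, plus a term of order $(\log n)^{2d-1}/n$ per leaf. This is optimal up to logarithms. The loss function is responsible. With the same spline kernels, the squared hinge, least squares and logistic losses can converge only logarithmically over a wide range of smoothing parameters. No linear smoother improves on $n^{-1/d}$, even for trees with three leaves.

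## 1 Introduction

Support vector machines (SVMs) and decision trees are among the most widely used classifiers, and they are usually credited with different strengths. A tree selects variables and refines its partition only where needed. An SVM solves one convex problem in a space chosen before the data are seen. This paper shows that the SVM can nevertheless do nearly as well as the best tree.

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with $X\in[0,1]^d$ and $Y\in\{-1,1\}$. Put
$$p(x)=\Pr\{Y=1\mid X=x\},\qquad \mu(x)=2p(x)-1 .$$
A real function $f$ classifies by its sign, with $\operatorname{sign}0=1$, and $R(f)$ denotes its misclassification rate. The Bayes rule $\eta^*=\operatorname{sign}\mu$ attains the smallest rate $R^*$, and
$$R(f)-R^*=E\big[\,|\mu(X)|\,1\{\operatorname{sign}f(X)\ne\eta^*(X)\}\big].\tag{1}$$

Let $H_K$ be a reproducing kernel Hilbert space containing the constants, and let $J(f)=\min_b\|f-b\|_{H_K}$, the minimum being over constants $b$. The SVM minimizes
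$$\frac1n\sum_{i=1}^n[(1-Y_if(X_i))_+]^q+\lambda J(f)^2\tag{2}$$
over $H_K$. The standard choice is $q=1$. We also treat the minimization of
$$\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^q+\lambda J(f)^2 .\tag{3}$$

Lin (1999) identified what these methods estimate. For $q=2$ the target is $\mu$. He showed that when $p$ belongs to the tensor product Sobolev space $H_K=\bigotimes^dH^m$, and under further conditions on $p$ and $\lambda$, the integrated squared error is
$$O_p\big[\lambda+n^{-1}\lambda^{-1/(2m)}(\log 1/\lambda)^{d-1}\big].\tag{4}$$
The two terms balance at $n^{-2m/(2m+1)}$ up to logarithms. For $q=1$ the target is $\eta^*$. It minimizes the generalized comparative Kullback Leibler (GCKL) measure $G(f)=E(1-Yf(X))_+$, and the minimum is $2R^*$. Lin left the counterpart of (4) for $q=1$ open. Behind it lies the question of whether anything is gained by estimating $\eta^*$ instead of $p$. A common view, expressed by Hastie and Zhu (2006), is that all sensible losses behave much alike.

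Rates for $q=1$ have since been studied by Lin (2000), Steinwart and Scovel (2007), Blanchard, Bousquet and Massart (2008), and Steinwart and Christmann (2008). When $p$ jumps across a hyperplane, the bounds there for Gaussian kernels are no better than $n^{-1/(d+1)}$. Hamm and Steinwart (2021) replace $d$ by the dimension of the support of $X$. For $\bigotimes^dH^m$ the general oracle inequalities contain an estimation term of order at least $n^{-1}\lambda^{-1/(2m)}$. Combined with Lemma 2.2 below, they give no more than $n^{-1/2}$, however large $m$ is. Cabannes and Vigogna (2023) obtain exponential rates, but under a condition that requires $H_K$ to contain a function with exactly the Bayes sign.

Oracle inequalities relative to the best dyadic tree are known for methods that search over such trees. See Scott and Nowak (2006), and Blanchard, Schäfer, Rozenholc and Müller (2007). Tarigan and van de Geer (2006) obtained adaptive bounds for the hinge loss with an $\ell_1$ penalty. In this paper we prove an oracle inequality relative to all trees for the SVM (2) itself. To our knowledge it is the first of its kind for a fixed kernel and a quadratic penalty. We then show that smooth losses do not share this property.

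Several of the ideas we use have a history. That $L_1$ fitting can remove noise exactly goes back to Logan (1965); see also Candès and Tao (2005), and Diakonikolas, Park and Tzamos (2021). The linear growth of the hinge risk is used by Cabannes and Vigogna (2023). Approximation on hyperbolic crosses is classical (Dũng, Temlyakov and Ullrich, 2018), and Temlyakov (2017) studied the sampling of $L_1$ norms on them. Localization by convexity is as in van de Geer (2002).

We begin with $q=1$, and turn afterwards to $q>1$ and the traditional methods.

## 2 SVMs with $q=1$

As in Lin (1999), we assume that $X$ has a density between two positive constants $C_1$ and $C_2$. We take $n\ge3$. By a *tree* we mean a function $T$ with values $\pm1$ that is constant on each cell of a partition of $[0,1]^d$ into boxes with sides parallel to the axes. The cells are the leaves, and $|T|$ is their number. The split points are arbitrary.

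For $k\in\mathbb Z^d$ let $w(k)=\prod_j\max(1,|k_j|)$. We consider two kinds of kernel, each with an associated function $\omega$.

**(A)** $H_K$ is $\bigotimes^dH^m([0,1])$ with any equivalent norm, where $m\ge1$ is an integer, and $\omega(t)=t^m$. This space consists of the functions whose mixed derivatives of order at most $m$ in each variable are square integrable. The spline kernels of Lin (1999) are of this kind. So is $\exp(-\sum_j|s_j-t_j|)$, with $m=1$.

**(B)** $K(s,t)=\sum_k\omega(w(k))^{-2}\cos[2\pi k\cdot(s-t)]$, where $\omega$ is positive and $\omega(t)/t$ is nondecreasing on $[1,\infty)$. The choice $\omega(t)=t^m$ gives the tensor product periodic spline kernel.

In this section and its proofs, constants depend only on $d,C_1,C_2$, and in case (A) on $K$. In case (B) they do not depend on $\omega$. We write $P_n$ for the sample average and $P$ for the expectation over $(X,Y)$. Proofs are collected in the appendix.

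For $M\ge1$ define the norm
$$\|u\|_{(M)}=E|u(X)|+J(u)/\omega(M).$$

**Lemma 2.1** *Let $M\ge1$ and $\epsilon=[M(\log n)^d/n]^{1/2}\le1$. Let $\psi(x,y,t)$ be measurable and 1-Lipschitz in $t$, with $\psi(x,y,0)=0$. For each $r>0$, with probability at least $1-n^{-2}$,*
$$\sup_{\|u\|_{(M)}\le r}\big|(P_n-P)\,\psi(X,Y,u(X))\big|\le C_0\,\epsilon r .$$

**Lemma 2.2** *For every tree $T$ and every $N\ge1$ there is an $f_0\in H_K$ with*
$$E|f_0(X)-T(X)|+\frac{J(f_0)^2}{\omega(N)^2}\le C\,\frac{|T|(1+\log N)^{d-1}}{N}.$$

The sampling error in Lemma 2.1 is linear in $r$. The hinge risk also grows linearly, because it has a corner at its minimum. When the first slope is smaller than the second, the sampling error can be absorbed, and the usual estimation term disappears.

**Theorem 2.1** *There is a constant $c_0>0$ for which the following holds. Let $0<\gamma\le1$, and let*
$$M=c_0\gamma^2n/(\log n)^d,\qquad 1\le N\le M,\qquad \lambda=\omega(N)^{-2}.$$
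*Let $\hat f$ minimize (2) or (3) with $q=1$. In the case of (2), assume $\gamma\le p\le1-\gamma$. Then for each tree $T$, with probability at least $1-n^{-2}$,*
$$R(\hat f)-R^*\le G(\hat f)-2R^*\le3[R(T)-R^*]+C\frac{|T|(\log n)^{d-1}}{N}+\frac{\omega(N)^2}{\omega(M)^2}+E(\gamma-|\mu(X)|)_+ .$$

In the next two theorems we keep this setting and add the bounded noise condition $|\mu|\ge\gamma$ of Massart and Nédélec (2006). No continuity of $p$ is assumed.

**Theorem 2.2** *Let $K$ be of kind (A) and $|\mu|\ge\gamma$. Let $L\ge1$ satisfy $D_L=L(\log n)^{d-1}/M\le1$, and take $N=MD_L^{1/(2m+1)}$. Then*
$$E\,R(\hat f)-R^*\le3\inf_{|T|\le L}[R(T)-R^*]+C\left[\frac{L(\log n)^{2d-1}}{\gamma^2n}\right]^{\frac{2m}{2m+1}}.$$

**Theorem 2.3** *Let $K$ be of kind (B), with $\omega(t)=e^t$, or with $\omega(t)=t^m$ and $m\ge\log n$. Let $|\mu|\ge\gamma$ and $M\ge2$, and take $N=M/2$. Then*
$$E\,R(\hat f)-R^*\le\inf_T\left\{3[R(T)-R^*]+C\,\frac{|T|(\log n)^{2d-1}}{\gamma^2n}\right\},$$
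*where the infimum is over all trees.*

Thus in the spaces used by Lin (1999), the exponent $2m/(2m+1)$ holds for $q=1$ as well, with the size of a tree taking the place of the smoothness of $p$. In Theorem 2.3, one kernel and one value of $\lambda$ serve for all trees.

**Remark 2.1** Suppose that for every $L$, some tree with at most $L$ leaves differs from $\eta^*$ on a set of volume $O(L^{-1/\rho})$. Then Theorem 2.3 gives the rate $[(\log n)^{2d-1}/n]^{1/(1+\rho)}$. Here are two examples.

- The boundary expresses one coordinate as a function of some of the others, with Hölder exponent $\alpha_j\in(0,1]$ in $x_j$. Then $\rho=\sum_j1/\alpha_j$, summed over the variables that occur.
- The rule $\eta^*$ depends on $v\ge2$ coordinates and is monotone in each. Then $\rho=v-1$.

In both cases the tree is obtained by cutting the cube into columns and splitting each column once. The SVM is told neither the relevant variables nor the exponents.

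**Remark 2.2** For fixed $\gamma$, no classifier can improve on Theorem 2.3 or on these examples, apart from the logarithms. The argument is the usual one. Each class contains rules that take freely chosen values on $\nu$ disjoint cells with volume of order $1/n$. Here $\nu=L-1$ for trees with $L\le n$ leaves, and $\nu$ is of order $n^{\rho/(1+\rho)}$ in the examples. Each cell is missed by the sample with probability bounded below. The worst case excess error is therefore at least of order $\gamma\nu/n$.

**Remark 2.3** Theorem 2.1 bounds the GCKL. The $\lambda$ that minimizes the GCKL, which is the ideal choice used in the simulations of Lin (1999), therefore inherits the bound for the best $N$. In Theorem 2.3 an unknown $\gamma$ may be replaced by $(\log n)^{-1/2}$ for large $n$, at the cost of one more logarithm.

**Remark 2.4** The condition $\gamma\le p\le1-\gamma$ parallels the condition $0<p<1$ in Theorem 2.2 of Lin (1999), and is likewise not needed for (3). For (2) it can be enforced by flipping labels, a device discussed by Blanchard, Bousquet and Massart (2008). Flipping each training label with probability $1/4$ puts $p$ in $[1/4,3/4]$, keeps $\eta^*$, and halves both $\mu$ and every excess error.

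**Remark 2.5** We do not know whether the exponent in Theorem 2.2 is the best possible for fixed $m$. When $\mu$ approaches zero, Theorem 2.1 still applies, but we make no claim of optimality.

## 3 SVMs with $q>1$

We now consider the minimizers $\hat f_\lambda$ of
$$\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda J(f)^2 .\tag{5}$$
Call $\phi$ *smooth* if it is nonnegative, convex and differentiable, satisfies $|\phi'|\le C(1+\phi)$, and has three continuous derivatives near 0 with $\phi'(0)<0<\phi''(0)$. This covers (2) and (3) for every $q>1$, penalized logistic regression, and the exponential loss.

**Theorem 3.1** *Let $d\ge2$, let $K$ be of kind (A), and let $\phi$ be smooth. There are constants $\gamma,c>0$ and a distribution, not depending on $n$, such that $X$ is uniform, $\gamma\le|\mu|\le1/2$, the Bayes rule is a tree, and the following holds. With probability tending to one, simultaneously for all $\lambda\ge[(\log n)^{d+4}/n]^{2m}$,*
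$$R(\hat f_\lambda)-R^*\ge c/(\log n)^2 .$$

For this distribution and this kernel, the SVM with $q=1$ has the rate $n^{-2m/(2m+1)}$ up to logarithms, with $\lambda$ in the same range.

The cause can be seen in a $2\times2$ table. The additive fit to the entries $9,1,1,1$ is $7,3,3,-1$, which has a wrong sign. We let $\mu$ repeat this table on a fine grid. Over a long range of $\lambda$, the tensor product penalty admits the two main effects and suppresses their interaction. A smooth loss then reproduces the negative entry. The hinge loss has a constant target on the table and does not try to fit it.

Changing the kernel does not rescue least squares. A *linear smoother* is an estimate $\hat f(x)=\sum_iW_i(x)Y_i$ whose weights depend only on $x$ and $X_1,\dots,X_n$. Examples are nearest neighbor rules, local polynomials, and (3) with $q=2$ and any kernel, provided the tuning does not use the labels.

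**Theorem 3.2** *Let $\mathcal P$ consist of the distributions for which $X$ is uniform, $1/(48d)\le|\mu|\le1/2$, and $\eta^*$ is a tree with at most three leaves. There is a $c>0$, depending only on $d$, such that every linear smoother satisfies*
$$\sup_{\mathcal P}\,[E\,R(\hat f)-R^*]\ge c\,n^{-1/d}.$$

On the same class, Theorem 2.3 gives $(\log n)^{2d-1}/n$.

**Remark 3.1** Failures of convex losses under label noise are known for linear classifiers. See Long and Servedio (2010), and Awasthi, Balcan, Haghtalab and Urner (2015). The failure of the hinge loss is among them. In Theorem 3.1 the model is dense in $L_1$, and the hinge loss succeeds.

**Remark 3.2** For the values of $\lambda$ omitted from Theorem 3.1, the second term in (4) is already at least of order $(\log n)^{-5}$. We analyze those values only through Theorem 3.2. Both theorems use discontinuous $p$, and neither says that $q=1$ is preferable when $p$ is smooth.

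## Appendix

**Preliminaries.** Let $\tau=2$ in case (A) and $\tau=1$ in case (B). For a function $F$ with period $\tau$ in each variable, write $F=\sum_kF_ke_k$ with $e_k(x)=\exp(2\pi ik\cdot x/\tau)$, and put
$$|F|_\omega^2=\sum_{k\ne0}\omega(w(k))^2|F_k|^2 .$$
The norms $\|F\|_1$ and $\|F\|_2$ refer to the uniform distribution on a period cell. Every real trigonometric polynomial has $J(F)\le C|F|_\omega$. Conversely, every $u\in H_K$ has a periodic extension $\tilde u$ with
$$\|\tilde u\|_1\le CE|u(X)|,\qquad|\tilde u|_\omega\le CJ(u).$$

These facts are immediate in case (B). In case (A), $(F_0^2+|F|_\omega^2)^{1/2}$ is equivalent to the periodic tensor product Sobolev norm, and the extension is the classical reflection. In one variable, choose $a_1,\dots,a_m$ with $\sum_ia_i(-1/i)^\nu=1$ for $0\le\nu<m$. For $0\le t\le1$ set
$$u(-t)=\sum_ia_iu(t/i),\qquad u(1+t)=\sum_ia_iu(1-t/i).$$
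On $[1,2]$ let $\tilde u(x)=\chi(x)u(x)+[1-\chi(x)]u(x-2)$, where $\chi$ is smooth, equals 1 near 1, and equals 0 near 2. This map is bounded in $L_1$ and in $H^m$, and it preserves constants. Apply it in each variable.

Given $M\ge1$, write $\tilde u=u_{\rm lo}+u_{\rm hi}$, where $u_{\rm lo}$ contains the frequencies in $\Lambda=\{k:w(k)\le M\}$. We have $\|u_{\rm hi}\|_2\le|\tilde u|_\omega/\omega(M)$ and $\|u_{\rm lo}\|_1\le\|\tilde u\|_1+\|u_{\rm hi}\|_2$. Hence
$$\|u_{\rm lo}\|_1+\|u_{\rm hi}\|_2\le C\|u\|_{(M)} .\tag{6}$$

Finally, let $\beta$ be a smooth even function that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. In one variable let $V_s$ multiply $F_k$ by $\beta(k/2^s)$. Put $\Delta_0=V_0$, and $\Delta_s=V_s-V_{s-1}$ for $s\ge1$. The operator $V_s$ is convolution with $2^sh(2^s\cdot)$, for a fixed Schwartz function $h$ of integral one. Consequently the kernel of $\Delta_s$ has $L_1$ norm at most $C$, its derivative has $L_1$ norm at most $C2^s$, and $\|\Delta_s1_I\|_1\le C2^{-s}$ for every interval $I$.

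For $s=(s_1,\dots,s_d)$ let $\Delta_s$ be the tensor product of these operators, and let $|s|=\sum_js_j$. The frequencies of $\Delta_sF$ satisfy $2^{|s|-d}\le w(k)\le2^{|s|+d}$. Each frequency occurs for at most $2^d$ values of $s$.

**Proof of Lemma 2.1:** We use the standard count $\#\{k:w(k)\le t\}\le Ct(1+\log t)^{d-1}$. For $k\notin\Lambda$ we have $\omega(M)/\omega(w(k))\le M/w(k)$. With $D=M(\log n)^{d-1}$, summation over dyadic ranges of $w(k)$ gives
$$\#\Lambda\le CD,\qquad\sum_{k\notin\Lambda}\omega(w(k))^{-2}\le CD\,\omega(M)^{-2}.\tag{7}$$

Let $\|u\|_{(M)}\le r$. The function $u_{\rm lo}$ equals its convolution with $\mathcal D=\sum_{k\in\Lambda}e_k$, and $\|\mathcal D\|_2^2=\|\mathcal D\|_\infty=\#\Lambda$. By (7) and the Cauchy–Schwarz inequality, $\|u_{\rm hi}\|_\infty\le C\sqrt D\,r$. Together with (6), this yields
$$\sup|u|\le CDr,\qquad Eu(X)^2\le CDr^2 .\tag{8}$$

Let $\sigma_i$ be independent random signs, and let $Z(x)=n^{-1}\sum_i\sigma_i\mathcal D(X_i-x)$. Then
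$$\Big|n^{-1}\sum_i\sigma_iu_{\rm lo}(X_i)\Big|\le\|u_{\rm lo}\|_1\|Z\|_\infty .$$
Each $\sigma_i\mathcal D(X_i-x)$ is bounded by $CD$ and has variance at most $CD$. Also, $Z$ has Lipschitz constant at most $CMD\le Cn^2$. Bernstein's inequality on a grid of mesh $n^{-3}$ gives
$$E\|Z\|_\infty\le C\big[(D\log n/n)^{1/2}+D\log n/n+1/n\big]\le C\epsilon .$$
For the remaining frequencies,
$$\Big|n^{-1}\sum_i\sigma_iu_{\rm hi}(X_i)\Big|\le Cr\,\omega(M)\Big[\sum_{k\notin\Lambda}\omega(w(k))^{-2}\Big|n^{-1}\sum_i\sigma_ie_k(X_i)\Big|^2\Big]^{1/2}.$$
By (7), the right side has expectation at most $Cr(D/n)^{1/2}\le C\epsilon r$.

Let $S$ be the supremum in the lemma. Since $H_K$ is separable, it may be taken over a countable set. The symmetrization and contraction inequalities give
$$ES\le4E\sup_u\Big|n^{-1}\sum_i\sigma_iu(X_i)\Big|\le C\epsilon r.$$
Talagrand's inequality states that, for functions bounded by $b$ and with variances at most $\sigma^2$,
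$$S\le2ES+C\big(\sigma\sqrt{t/n}+bt/n\big)$$
with probability at least $1-e^{-t}$. For these three inequalities see Boucheron, Lugosi and Massart (2013), Chapters 11 and 12. Take $t=2\log n$ and use (8). ∎

**Proof of Lemma 2.2:** If $N<2^d$, take $f_0=0$. Otherwise let $\nu$ be the largest integer with $2^{\nu+d}\le N$. Extend $T$ periodically, after an even reflection in each variable if $\tau=2$, and put $T_s=\Delta_sT$.

Since $|T(x)|\le1$, we have $\|T_s\|_\infty\le C$. Summing over the leaves gives $\|T_s\|_1\le C|T|2^{-|s|}$. It follows that $\|T_s\|_2^2\le C|T|2^{-|s|}$ as well.

Let $f_0=\sum_{|s|\le\nu}T_s$. Because $T=\sum_sT_s$ in $L_1$,
$$\|f_0-T\|_1\le C|T|\sum_{|s|>\nu}2^{-|s|}\le C|T|(\nu+1)^{d-1}/N .$$
For $|s|\le\nu$, the frequencies of $T_s$ satisfy $\omega(w(k))\le\omega(N)2^{|s|+d}/N$. Each occurs for at most $2^d$ values of $s$, so
$$\frac{|f_0|_\omega^2}{\omega(N)^2}\le C\sum_{|s|\le\nu}\frac{4^{|s|}}{N^2}\,|T|2^{-|s|}\le C|T|(\nu+1)^{d-1}/N .$$
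This proves the lemma. ∎

**Proof of Theorem 2.1:** Let $\ell(y,t)$ be $(1-yt)_+$ for (2) and $|y-t|$ for (3). Put $\mathcal E(f)=E\ell(Y,f(X))-2R^*$. Then $\mathcal E(T)=2[R(T)-R^*]$ and $G(f)-2R^*\le\mathcal E(f)$.

Consider the conditional excess risk $E[\ell(Y,t)-\ell(Y,\eta^*(x))\mid X=x]$. For $t\in[-1,1]$ it equals $|\mu(x)|\,|t-\eta^*(x)|$. Outside this interval it increases with $|t|$, with slope $p(x)$ or $1-p(x)$ for (2), and with slope 1 for (3). With (1), this gives the first inequality of the theorem, which is due to Zhang (2004). Since the outer slopes are at least $\gamma$, it also gives
$$\gamma E|f-\eta^*|\le\mathcal E(f)+2\Psi,\qquad\text{where }\Psi=E(\gamma-|\mu|)_+ .$$
Put $\theta=\gamma^2/[4\lambda\omega(M)^2]$, so that $\gamma J(f)/\omega(M)\le\lambda J(f)^2+\theta$. For every $f$ we obtain
$$\gamma\big[E|f-\eta^*|+J(f)/\omega(M)\big]\le\mathcal E(f)+\lambda J(f)^2+2\Psi+\theta .\tag{9}$$

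Take $f_0$ from Lemma 2.2, and set
$$B=\mathcal E(f_0)+\lambda J(f_0)^2,\qquad A=B+2\Psi+\theta,\qquad r=3A/\gamma .$$
Choose $c_0=\min\{1,(6C_0)^{-2}\}$, so that $\epsilon\le1$ and $C_0\epsilon\le\gamma/6$. We work on the event of Lemma 2.1 for
$$\psi(x,y,t)=\ell(y,f_0(x)+t)-\ell(y,f_0(x)).$$

Let $\mathcal F$ be the set of functions whose empirical criterion is no larger than that of $f_0$. If $f\in\mathcal F$ and $\|f-f_0\|_{(M)}\le r$, then
$$\mathcal E(f)+\lambda J(f)^2\le B+\gamma r/6=B+A/2 .\tag{10}$$
For such $f$, adding (9) for $f$ and for $f_0$ gives $\gamma\|f-f_0\|_{(M)}\le5A/2<\gamma r$. So $\mathcal F$ does not meet the sphere of radius $r$ about $f_0$. Being convex and containing $f_0$, it lies inside that sphere.

In particular (10) holds for $\hat f$, that is,
$$\mathcal E(\hat f)\le 3B/2+\Psi+\theta/2 .$$
By Lemma 2.2, $B\le2[R(T)-R^*]+C|T|(\log n)^{d-1}/N$. Finally, $\theta\le\omega(N)^2/\omega(M)^2$. ∎

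**Proof of Theorems 2.2 and 2.3:** Now $\Psi=0$, and the exceptional event adds at most $n^{-2}$ to the expected error.

In Theorem 2.2 we have $1\le MD_L\le N\le M$. Both $L(\log n)^{d-1}/N$ and $(N/M)^{2m}$ equal $D_L^{2m/(2m+1)}$.

In Theorem 2.3 the ratio $\omega(N)^2/\omega(M)^2$ is $e^{-M}$ or $4^{-m}$, and either is at most $1/M$. In both theorems, take the infimum over $T$. ∎

**Proof of Theorem 3.1:** We will choose a small $\kappa\le1/2$, then an integer $l_0\ge5$, and then an integer $l_1\ge l_0$. The constants $c,C$ below may depend on $\phi$, $K$ and $d$, but not on these three numbers.

*The loss.* Put $a=-\phi'(0)$ and $b=\phi''(0)$. Fix $\delta\in(0,1)$ such that $\phi$ has three continuous derivatives and $\phi''\ge b/2$ on $[-2\delta,2\delta]$. Let
$$H(t)=\min(t^2,|t|),\qquad B(t,s)=\phi(t)-\phi(s)-\phi'(s)(t-s).$$
For $|s|\le\delta$ and all $t$,
$$B(t,s)\ge cH(t-s),\qquad|\phi'(t)+a-bt|\le C[B(t,s)+s^2].\tag{11}$$
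When $|t-s|\le\delta$, both follow from Taylor's formula. Otherwise convexity gives $B(t,s)\ge c|t-s|\ge c\delta$, and the second inequality follows from $|\phi'|\le C(1+\phi)$. We will also use
$$|t|\le\theta+H(t)/\theta\qquad(0<\theta\le1).\tag{12}$$

Let $\Gamma(z,t)=[(1+z)\phi'(t)-(1-z)\phi'(-t)]/2$, so that $E[Y\phi'(Yt)\mid X]=\Gamma(\mu(X),t)$. We have $\Gamma(z,0)=-az$, and $b/2\le\partial\Gamma/\partial t\le C$ for $|t|\le\delta$ and $|z|\le1$. For small $\kappa$ and $|z|\le\kappa$, the function $\Gamma(z,\cdot)$ therefore has a zero $t^*(z)$ with $|t^*(z)|\le2a\kappa/b\le\delta$.

*The distribution.* For $l\ge1$ let $j_l=\lceil(3/2)^l\rceil$ and $N_l=2^{(6/5)(3/2)^l}$. Then
$$j_l>l,\qquad N_{l+1}=N_l^{3/2},\qquad N_l^{5/6}\le2^{j_l}\le2N_l^{5/6}.$$
The strips $Q_l=\{x:2^{-l}\le x_1<2^{1-l}\}$ cover the cube up to a null set. For a given $l$ put $r_i=(-1)^{\lfloor2^{j_l}x_i\rfloor}$, $i=1,2$. Under the uniform distribution on $Q_l$ these are independent symmetric signs. On $Q_l$ define
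$$\mu_0=\frac\kappa9\,(3+2r_1+2r_2+2r_1r_2)\in\{\kappa/9,\kappa\}.$$

Let $A$ be the union of the slabs $\{0\le2^{l_1}x_1-i<1/N_{l_1}\}$, for $i=1,\dots,2^{l_1}-1$. Put $\mu=-\mu_0$ on $A$ and $\mu=\mu_0$ elsewhere. The Bayes rule is a tree, and $\kappa/9\le|\mu|\le\kappa$. If $l\le l_1$, then $A$ has volume at most $1/N_l$. If $l>l_1$, then $A$ misses $Q_l$ and consists of fewer than $2^l$ slabs.

*Two auxiliary functions.* By smoothing at scale $h$ we mean extension by zero, followed by convolution with a fixed smooth probability density rescaled to $[-h,h]$. Let $l\ge l_0$.

Obtain $f_l$ by smoothing $t^*(\mu)1\{x_1\ge2^{4-l}\}$ in $x_1$ and $x_2$ at scale $N_l^{-1/4}$. If $l\le l_1$, use $\mu_0$ here in place of $\mu$. The function being smoothed jumps across at most $C(2^{j_{l-4}}+2^l)\le CN_l^{1/6}$ coordinate hyperplanes. Therefore
$$|f_l|\le2a\kappa/b,\qquad J(f_l)\le CN_l^{m/2},\qquad\operatorname{vol}\{f_l\ne t^*(\mu)\}\le C(2^{-l}+N_l^{-1/12}).\tag{13}$$

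Next let $v=1_{Q_l}(1-r_1)-1_{Q_l}r_2$. Obtain $v_l$ by smoothing the first term, and the factor $r_2$, at scale $N_l^{-11/12}$, and smoothing the factor $1_{Q_l}$ of the second term at scale $N_l^{-1/24}$. Each of these three is a function of one variable. Then
$$|v_l|\le3,\qquad J(v_l)\le CN_l^{23m/24},\qquad\operatorname{vol}\{v_l\ne v\}\le CN_l^{-1/24}.\tag{14}$$
With $\Omega=Q_l\cap\{r_1=r_2=-1\}$, direct calculation gives
$$\int\mu v=-\frac{\kappa2^{-l}}9+O(N_l^{-1}),\qquad v+1_{Q_l}r_1r_2=4\cdot1_\Omega .\tag{15}$$

*The sampling errors.* Take $M=n/(\log n)^{d+4}$ in Lemma 2.1, so that $\epsilon=(\log n)^{-2}$. Write $\lambda=N^{-2m}$, where $N\le M$, and write $\hat f=\hat f_\lambda$. Comparison with the zero function gives $P_n\phi(Y\hat f)\le\phi(0)$ and $J(\hat f)\le CN^m$.

Apply the lemma to $\psi=(-yt)_+$. By homogeneity its conclusion holds for all $r$ at once. Since $\phi(t)\ge a(-t)_+$ and $1/4\le p\le3/4$,
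$$\tfrac14\int|\hat f|\le P(-Y\hat f)_+\le\phi(0)/a+C\epsilon\Big(\int|\hat f|+1\Big).$$
So $\int|\hat f|\le C$ for large $n$. It follows that $\|\hat f\|_{(M)}\le C$, and that $\|\hat f-f_l\|_{(M)}\le C$ whenever $N_l\le M$.

For each of these $O(\log\log n)$ values of $l$, apply the lemma with a constant radius to suitable multiples of $y\phi'(yf_l(x))t$, $H(t)$ and $v_l(x)t$. Apply Hoeffding's inequality to $Yv_l(X)$ and $|v_l(X)|$. With probability tending to one, all these sample averages are within $C\epsilon$ of their expectations, simultaneously in $l$ and $\lambda$. We work on this event.

*The case $N\ge N_{l_0}$.* Choose $l$ with $N_l\le N<N_{l+1}$. Put
$$u=\hat f-f_l,\qquad \bar B=P_nB(Y\hat f,Yf_l),\qquad e=\kappa^22^{-l}+N_l^{-1/24}+\epsilon .$$
Comparing (5) at $\hat f$ and at $f_l$, and using (13), we get
$$\bar B\le\lambda J(f_l)^2-P_n[Y\phi'(Yf_l)u]\le Ce+C\kappa\int_{\{f_l\ne t^*(\mu)\}}|u| .$$
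By (11), $\int H(u)\le C(\bar B+\epsilon)$. Apply (12) with $\theta=C'\kappa$, where $C'$ is large enough to make the resulting coefficient of $\bar B$ at most $1/2$. For small $\kappa$ we have $\theta\le1$, and hence
$$\bar B+\int H(u)\le Ce .\tag{16}$$
Now (12) with $\theta=1$ shows that for every measurable set $U$,
$$\int_U|\hat f|\le2\operatorname{vol}(U)+Ce .\tag{17}$$

The derivative of (5) in the direction $v_l$ vanishes at $\hat f$. Thus
$$|P_n[Y\phi'(Y\hat f)v_l]|\le2\lambda J(\hat f)J(v_l)\le Ce .$$
By (11), (14) and (16),
$$|P_n[(b\hat f-aY)v_l]|\le C\big(e+\bar B+\kappa^2P_n|v_l|\big)\le Ce .$$
Replace $P_n$ by $P$, and then replace $v_l$ by $v$, using (14) and (17). By (15),
$$\int\hat fv\le-\frac{a\kappa}{9b}2^{-l}+Ce .\tag{18}$$

We next bound the interaction. Since $\|\hat f\|_{(N)}\le C$, we may split the extension of $\hat f$ as in (6), with $N$ in place of $M$. Write $\partial$ for $\partial^2/\partial x_1\partial x_2$. Parseval's identity gives $\|\partial\hat f_{\rm hi}\|_2\le CN^{1-m}J(\hat f)\le CN$. Also,
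$$\|\partial\hat f_{\rm lo}\|_1\le\sum_{2^{|s|}\le2^dN}\|\partial\Delta_s\hat f_{\rm lo}\|_1\le C\sum_{2^{|s|}\le2^dN}2^{|s|}\le CN(\log N)^{d-1}.$$
The functions $1_{Q_l}r_1$ and $r_2$ have antiderivatives, in $x_1$ and $x_2$ respectively, that are bounded by $2^{-j_l}$ and vanish at 0 and 1. Integration by parts gives
$$\Big|\int_{Q_l}\hat fr_1r_2\Big|\le C4^{-j_l}N(\log N)^{d-1}\le CN_l^{-1/6}(\log N_l)^{d-1}\le Ce .$$

Together with (15) and (18), this shows that $\int_\Omega\hat f\le-c\kappa2^{-l}+Ce$. Apply (17) to $U=\Omega\cap\{\hat f<0\}$, and recall that $\operatorname{vol}(A\cap Q_l)\le1/N_l$. We obtain
$$\operatorname{vol}(U\setminus A)\ge c\kappa2^{-l}-C\big(\kappa^22^{-l}+N_l^{-1/24}+\epsilon\big).$$

Now $2^lN_l^{-1/24}\to0$ as $l\to\infty$, and $N_l\le n$ implies $2^l\le C(\log n)^{7/4}$. Choose $\kappa$ small and then $l_0$ large. For large $n$ the right side is then at least $c\kappa2^{-l}/2$. On $U\setminus A$ we have $\hat f<0$ and $\mu\ge\kappa/9$. The asserted bound follows from (1).

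*The case $N<N_{l_0}$.* Since $\int\mu\ge\kappa/10$, some constant function has expected loss at most $\phi(0)-c\kappa^2$. With probability tending to one, its criterion (5) is at most $\phi(0)-c\kappa^2/2$. By convexity, $P_n\phi(Y\hat f)\ge\phi(0)-a\sup|\hat f|$. So $\sup|\hat f|\ge\xi$, where $\xi=c\kappa^2/(2a)$.

The functions with $J(f)\le CN_{l_0}^m$ are uniformly equicontinuous. Choose $l_1$ so that they vary by less than $\xi$ on every cube of side $2^{2-l_1}$. Then $\hat f$ has constant sign on one such cube inside $[0,1]^d$. Every such cube meets both $A$ and its complement in sets whose volume is bounded below in terms of $l_1$ and $d$. By (1), the excess error is at least a positive constant. ∎

**Proof of Theorem 3.2:** We use twice the following fact:
$$EZ=0,\quad EZ^4\le C'(EZ^2)^2\quad\Longrightarrow\quad\Pr\{Z\le0\}\ge1/(4C').\tag{19}$$
Here $C'\ge1$. It holds because $(EZ^2/C')^{1/2}\le E|Z|=2E(-Z)_+\le2(EZ^2\Pr\{Z\le0\})^{1/2}$.

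Let $\gamma=1/(48d)$, and let $\delta$ be the supremum in the theorem. Constants depend only on $d$. Write $Sg(x)=\sum_iW_i(x)g(X_i)$, and let $X$ be an independent uniform point.

Take $\mu$ in the class. Then $-\mu$ is in the class too, and reversing all labels reverses $\hat f$. A tie $\hat f=0$ disagrees with the Bayes rule for one of the two. So (1) gives $\Pr\{\eta^*(X)\hat f(X)\le0\}\le2\delta/\gamma$.

Given $X$ and the $X_i$, the labels are independent and bounded, with variances at least $3/4$. Hence (19) applies to $\eta^*(X)[\hat f(X)-S\mu(X)]$ with an absolute constant, and
$$\Pr\{\eta^*(X)S\mu(X)\le0\}\le C\delta .\tag{20}$$

Put $s=S1(X)$. Let $A$ be a slab perpendicular to one axis, and let $g$ take values in $[0,1]$ and vanish on $A$. Apply (20) with $\mu$ equal to each of
$$\gamma,\qquad\gamma+g/4,\qquad\gamma+1_{A^c}/4,\qquad\gamma-2\gamma1_{A^c}-g/4 .$$
Outside an event of probability $C\delta$, the first three give $s>0$, $Sg(X)>-4\gamma s$ and $S1_{A^c}(X)>-4\gamma s$. If also $X\in A$, the fourth gives
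$$Sg(X)<4(\gamma+8\gamma^2)s\le8\gamma s .$$
Now let $g$ take values in $[-2,2]$ and vanish on $A$. Applying these bounds to the positive and negative parts of $g/2$, we find
$$\Pr\{X\in A,\ |Sg(X)|>24\gamma s\}\le C\delta .\tag{21}$$

Divide each axis into $\nu=\lceil(2n)^{1/d}\rceil$ equal intervals. Attach an independent random sign to each of the $d\nu$ intervals, and let $\sigma_j(t)$ be the sign of the interval containing $t$ on axis $j$. Put $\Pi_0=1$ and $\Pi_j(x)=\sigma_1(x_1)\cdots\sigma_j(x_j)$.

For an interval $I$ on axis $j$ with sign $\sigma$, the function $\Pi_j-\sigma\Pi_{j-1}$ vanishes on the slab $\{x_j\in I\}$. Condition on the signs and apply (21) to all $d\nu$ slabs. Outside an event of probability $C\nu\delta$, we have $s>0$ and
$$|\Pi_j(X)S\Pi_j(X)-\Pi_{j-1}(X)S\Pi_{j-1}(X)|\le24\gamma s,\qquad j=1,\dots,d .$$
On that event's complement, $Z=\Pi_d(X)S\Pi_d(X)\ge(1-24d\gamma)s>0$. Thus $\Pr\{Z\le0\}\le C\nu\delta$.

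On the other hand, with probability at least $1-n/\nu^d\ge1/2$, the grid cell containing $X$ contains no $X_i$. In that case each product $\Pi_d(X)\Pi_d(X_i)$ has mean zero over the signs. So $Z$ is a polynomial in the signs with mean zero and degree at most $2d$. Bonami's inequality for such polynomials gives $EZ^4\le9^{2d}(EZ^2)^2$; see O'Donnell (2014), Chapter 9. By (19), $\Pr\{Z\le0\}\ge9^{-2d}/8$. Therefore $\delta\ge c/\nu$. ∎
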